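\documentclass{amsart}
\usepackage{bm}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[4]

\begin{document}

\title[The optimal bandwidth in generalized max-linear models]{On the optimal bandwidth in generalized max-linear models for max-stable random fields}
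\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A max-stable random field on $[0,1]^k$ can be reconstructed from a grid of mesh $\eps$ by a generalized max-linear model with kernel weights. Falk and Zott proved that the mean squared error tends to zero if the bandwidth is $o(\eps)$, and asked for the optimal bandwidth. We solve this problem for a class of fields that includes the usual Brown--Resnick and Smith models. For a field of regularity $H$, the kernel $\exp(-x^\beta)$ with $\beta>H$ and quasi-uniform grids, we find the exact order of the integrated error for every bandwidth. The optimal bandwidth has order $\eps^{1-H/\beta}$, which is much larger than $\eps$. For fractional Brown--Resnick fields, no reconstruction from any set of sites has a better rate. For arbitrary continuous max-stable fields we prove uniform convergence.
\end{abstract}

\maketitle

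\section{Introduction and Preliminaries}

\citet{fz17} reconstruct a max-stable random field $\bm\eta$ on $S:=[0,1]^k$ from its values on a grid of mesh $\eps$. They use a \emph{generalized max-linear model} whose weights come from a kernel $K$ and a bandwidth $h$, so that the reconstruction is max-stable too. Their main theorem says that the mean squared error (MSE) and its integral over $S$ (IMSE) tend to zero if $\eps\to0$, $h\to0$ and $\eps/h\to\infty$. No rate is given. They mention $h=\eps^2$ as an admissible choice and state the optimal choice of $h$ as an open problem.

We determine how the error depends on $h$. Let the field have regularity $H\in(0,1]$ in the sense of Section \ref{sec:bandwidth}, for instance a Brown--Resnick field with a variogram of order $\norm{s-t}^{2H}$. Let $K(x)=\exp(-x^\beta)$ with $\beta>H$. Our main result, Theorem \ref{the:main}, shows for quasi-uniform grids that
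\[
\mathrm{IMSE}\asymp\min\left(1,\ \eps^{2H}+h^{2H\beta/(\beta-H)}\right)\quad\text{uniformly in }h,
\qquad h_{\mathrm{opt}}\asymp\eps^{1-H/\beta}.
\]
The second statement needs more than the first. We prove that all bandwidths of smaller order, including those with $\eps/h\to\infty$, are asymptotically equivalent to copying the nearest observation, and that a bandwidth of order $\eps^{1-H/\beta}$ does strictly better. For regular grids we also identify the limit of the normalized IMSE. Theorem \ref{the:general} gives uniform convergence and a finite-sample bound for arbitrary continuous max-stable fields. Theorem \ref{the:lower} gives, for Brown--Resnick fields, a lower bound for all measurable reconstructions.

Generalized max-linear models were introduced by \citet{fhz15}, who extended the model of \citet{ws11}. For $k=1$ and weights built from two adjacent sites they proved pathwise uniform convergence. Max-linear prediction goes back to \citet{dr89}, who work with the $L^1$-distance of spectral functions. \citet{ms22} prove consistency in probability for predictors based on an excursion metric, and \citet{mss26} study existence and computation of such predictors for max-stable fields. Small increments of Brown--Resnick fields are analyzed by \citet{rob20} and \citet{cr25}. Exact IMSE asymptotics for piecewise \emph{linear} interpolation of second order fields are given by \citet{as11}. We know of no earlier result on the optimal bandwidth of the max-linear reconstruction.

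We use the terminology of \citet{fz17}. A \emph{standard max-stable process} (SMSP) is a max-stable process $\bm\eta=(\eta_t)_{t\in S}$ with continuous paths and margins $P(\eta_t\le x)=e^x$, $x\le0$. It has a \emph{generator} $\bm Z=(Z_t)_{t\in S}$, that is, a continuous nonnegative process with $E(Z_t)=1$ and $E(\sup_tZ_t)<\infty$ such that
\begin{equation}\label{eq:dehaan}
(\eta_t)_{t\in S}=_d\Big(-\min_{j\in\N}\Gamma_j/Z_t^{(j)}\Big)_{t\in S}.
\end{equation}
Here $\Gamma_1<\Gamma_2<\cdots$ form a unit rate Poisson process on $(0,\infty)$, and the $\bm Z^{(j)}$ are independent copies of $\bm Z$, independent of that process; see \citet{ghv90} and \citet[Chapter 9]{dhf06}. Thus
\[
P(\eta_{s_1}\le x_1,\dots,\eta_{s_d}\le x_d)=\exp(-\norm{\bm x}_D),\qquad\norm{\bm x}_D:=E\Big(\max_i\abs{x_i}Z_{s_i}\Big),
\]
for $\bm x\le\bm0$. A random vector (rv) with such a distribution function is called standard max-stable with \emph{$D$-norm} $\norm\cdot_D$ and generator $(Z_{s_1},\dots,Z_{s_d})$.

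The letters $c,C$ denote positive constants that may change from line to line. They never depend on the point $t$, the bandwidth or the mesh. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Generalized max-linear models}

\subsection*{The model}

Let $s_1,\dots,s_d\in S$ be distinct sites, and let $g_1,\dots,g_d\ge0$ be functions on $S$ with $E(\max_ig_i(t)Z_{s_i})=1$ for all $t$. Put
\[
\hat\eta_t:=\max_{i}\frac{\eta_{s_i}}{g_i(t)},\qquad\hat Z_t:=\max_ig_i(t)Z_{s_i},\qquad\MSE(\hat\eta_t):=E\big((\eta_t-\hat\eta_t)^2\big).
\]
The event $\set{\hat\eta_t\le y}$ equals $\set{\eta_{s_i}\le g_i(t)y\text{ for all }i}$. Hence $(\eta_t,\hat\eta_t)$ is standard max-stable with generator $(Z_t,\hat Z_t)$, as observed by \citet{fz17}.

\subsection*{A two-sided bound for the mean squared error}

\citet{fz17} bound the MSE by $6E|Z_t-\hat Z_t|$. Sharp rates require a bound that is quadratic in $Z_t-\hat Z_t$.

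\begin{lemma}\label{lem:delta}
Let $(X_1,X_2)$ be standard max-stable with generator $(Z_1,Z_2)$. With $0/0:=0$, put
\[
\Delta:=E\left(\frac{(Z_1-Z_2)^2}{\max(Z_1,Z_2)}\right),\qquad\tau:=\frac12E\abs{Z_1-Z_2}.
\]
Then $\tau\le\min(1,\sqrt{\Delta/2})$ and
\[
\frac{2\Delta}{(1+\tau)^2}\le E\big((X_1-X_2)^2\big)\le2\Delta.
\]
In particular, $E((X_1-X_2)^2)$ is at least $\tau^2$ and differs from $2\Delta$ by at most $3\Delta^{3/2}$.
\end{lemma}

\begin{proof}
Clearly $\tau\le1$, and $(2\tau)^2\le\Delta E\max(Z_1,Z_2)\le2\Delta$ by the Cauchy--Schwarz inequality. We have $E(X_i^2)=2$ and, by \citet[Lemma 3.6]{fhz15}, $E(X_1X_2)=\int_0^\infty\norm{(1,u)}_D^{-2}du$. Substituting $1/u$ for $u$ on $(1,\infty)$ gives
\[
E\big((X_1-X_2)^2\big)=2\sum_{j=1}^2\int_0^1\Big(1-\frac1{(1+a_j(u))^2}\Big)du,
\]
where $a_1(u):=E(uZ_2-Z_1)^+$ and $a_2(u):=E(uZ_1-Z_2)^+$ lie in $[0,\tau]$. For $a\in[0,\tau]$ we have $2a/(1+\tau)^2\le1-(1+a)^{-2}\le2a$. Finally, $\int_0^1(uy-x)^+du=((y-x)^+)^2/(2y)$ for $x,y\ge0$, so that $\int_0^1(a_1+a_2)\,du=\Delta/2$.
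\end{proof}

\section{Convergence of the model based on kernels}

\subsection*{The model}

A \emph{kernel} is a continuous, strictly decreasing function $K:[0,\infty)\to(0,1]$ with $K(0)=1$ and $K(ax)/K(bx)\to0$ as $x\to\infty$, whenever $0\le b<a$. Fix a norm $\norm\cdot$ on $\R^k$. Denote by $\rho_1(t)\le\rho_2(t)\le\cdots$ the ordered distances from $t$ to the sites, and by $s_*=s_*(t)$ the nearest site, with ties broken by the index. The \emph{mesh} of the grid is $\eps:=\max_{t\in S}\rho_1(t)$. The kernel weights of \citet{fz17} with bandwidth $h>0$ can be written as
\[
g_i(t)=\frac{w_i(t)}{E(\max_jw_j(t)Z_{s_j})},\qquad w_i(t):=\frac{K(\norm{t-s_i}/h)}{K(\rho_1(t)/h)}.
\]
Note that $w_i(t)\le1$, with equality for $s_i=s_*$. We write $\hat\eta_{t,h}$ for the resulting reconstruction. The \emph{nearest neighbor rule} $\hat\eta_{t,0}:=\eta_{s_*}$ is included as the case $h=0$, where $w_i(t):=0$ for $s_i\ne s_*$.

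\subsection*{Uniform convergence and a rate}

The following result holds without regularity assumptions on the grid.

\begin{theorem}\label{the:general}
Let $\bm\eta$ be an arbitrary SMSP and $K$ an arbitrary kernel.
\begin{enumerate}[(i)]
\item Along any sequence of grids and bandwidths with $\eps\to0$ and $h\to0$, we have $\sup_{t\in S}\abs{\hat\eta_{t,h}-\eta_t}\to0$ almost surely and in $L^p$ for every $p<\infty$.
\item For every grid, bandwidth and $t\in S$,
\[
\MSE(\hat\eta_{t,h})\le8E\Big(\max_iw_i(t)\big(\sqrt{Z_{s_i}}-\sqrt{Z_t}\big)^2\Big).
\]
\item Let $K(x)=\exp(-x^\beta)$ and $\beta,H>0$. If $E\sup_{s:\norm{s-t}\le r}(\sqrt{Z_s}-\sqrt{Z_t})^2\le Cr^{2H}$ for all $t$ and $r$, then $\MSE(\hat\eta_{t,h})\le C(\eps+h)^{2H}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a continuous function $f\ge0$ on $S$ put $Af(t):=\max_iw_i(t)f(s_i)$.

(i) Let $\eps\le\delta/2$. Treating the sites within distance $\delta$ of $t$ and the remaining ones separately, we get
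\[
\norm{Af-f}_\infty\le\sup_{\norm{s-t}\le\delta}\abs{f(s)-f(t)}+\norm f_\infty\frac{K(\delta/h)}{K(\delta/(2h))}.
\]
Hence $Af\to f$ uniformly. By dominated convergence, $E(A\bm Z(t))\to1$ uniformly in $t$. Put $m:=E(\sup_tZ_t)$. Since $P(\sup_t\eta_t\le-x)=e^{-mx}$ for $x>0$, the function $-1/\bm\eta$ is almost surely positive and continuous. So
\[
\hat\eta_{t,h}=-\frac{E(A\bm Z(t))}{A(-1/\bm\eta)(t)}\to\eta_t
\]
uniformly, almost surely. Moreover, $\abs{\hat\eta_{t,h}}\le m\norm{\bm\eta}_\infty$. Max-stability gives $P(\norm{\bm\eta}_\infty>nx)\le P(\norm{\bm\eta}_\infty>x)^n$ for $n\in\N$. Thus $\norm{\bm\eta}_\infty$ has moments of all orders, and convergence in $L^p$ follows.

(ii) We have $(x-y)^2/\max(x,y)\le4(\sqrt x-\sqrt y)^2$, so Lemma \ref{lem:delta} bounds the MSE by $8E((\hat Z_t^{1/2}-Z_t^{1/2})^2)$. Put $W:=A\bm Z(t)$. Then $\hat Z_t=W/E(W)$ and $E(W)\ge1$. Hence $\hat Z_t^{1/2}$ is the metric projection of $W^{1/2}$ onto the closed unit ball of $L^2$. This ball contains $Z_t^{1/2}$ and the projection is nonexpansive, so the MSE is at most $8E((\sqrt W-\sqrt{Z_t})^2)$. It remains to note that
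\[
\sqrt{Z_{s_*}}-\sqrt{Z_t}\le\sqrt W-\sqrt{Z_t}\le\max_i\sqrt{w_i(t)}\big(\sqrt{Z_{s_i}}-\sqrt{Z_t}\big).
\]

(iii) Put $r:=\eps+h$. If $\norm{s_i-t}>2^jr$ with $j\ge0$, then $w_i(t)\le\exp(1-2^{j\beta})$. The bound in (ii) is therefore at most $C\sum_{j\ge0}\exp(1-2^{j\beta})(2^{j+1}r)^{2H}$.
\end{proof}

\begin{rem}
Convergence of the MSE without the condition $\eps/h\to\infty$ can also be extracted from \citet{fz17}, because their argument allows $\eps$ to be replaced by a larger null sequence. The gain in (i) is the mode of convergence. In this paper $\eps$ always denotes the actual mesh.
\end{rem}

\section{The optimal bandwidth}\label{sec:bandwidth}

\subsection*{The conditions and some examples}

From now on $\norm\cdot$ is the Euclidean norm and the generator has strictly positive paths. Put $Y_t:=\log Z_t$, and let $P_t$ be the probability measure with density $Z_t$ with respect to $P$. This tilting is a standard tool, see for example \citet{deo16} and \citet{has18}. We write $E_t$, $\Var_t$ and $\norm\cdot_{p,t}$ for the expectation, the variance and the $L^p$-norm under $P_t$.

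We say that $\bm\eta$ has \emph{regularity} $H\in(0,1]$ if the following conditions hold.
\begin{enumerate}
\item[(R1)] For every $p\ge1$ there is $C_p<\infty$ such that, for all $t\in S$ and $r>0$,
\[
\Big\Vert\sup_{s:\norm{s-t}\le r}\abs{Y_s-Y_t}\Big\Vert_{p,t}\le C_pr^H,\qquad\Big\Vert\sup_{s\in S}Z_s/Z_t\Big\Vert_{p,t}\le C_p.
\]
\item[(R2)] For every $x>0$ there are $c_x,r_x>0$ such that
\[
P_t\big(Y_s-Y_t>x\norm{s-t}^H\big)\ge c_x\qquad\text{if }0<\norm{s-t}\le r_x.
\]
\item[(R3)] As $r\downarrow0$, uniformly in $t,a,b\in S$ with $\norm{a-t},\norm{b-t}\le r$,
\[
E_t\big((Y_a+Y_b-2Y_t)(Y_b-Y_a)^2\big)=o(r^{3H}).
\]
\end{enumerate}
The first two conditions fix the size of the increments, and the third excludes local skewness. Neither stationarity nor isotropy is required.

\begin{exam}\label{exam:br}
Let $(X_t)_{t\in S}$ be a continuous centered Gaussian field with variogram $\gamma(s,t):=\Var(X_s-X_t)$. The generator $Z_t=\exp(X_t-\Var(X_t)/2)$ defines a \emph{Brown--Resnick field}, see \citet{br77} and \citet{ksh09}. Under $P_t$ the mean of $X_s$ is shifted by $\operatorname{Cov}(X_s,X_t)$. So the law of $(Y_s-Y_t)_s$ under $P_t$ is that of $(X_s-X_t-\gamma(s,t)/2)_s$ under $P$.

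If $\gamma(s,t)\asymp\norm{s-t}^{2H}$, the field has regularity $H$. Indeed, Dudley's entropy bound gives $E\sup_{s:\norm{s-t}\le r}\abs{X_s-X_t}\le Cr^H$, and Gaussian concentration then gives (R1); see \citet[Theorems 1.3.3 and 2.1.1]{at07}. Condition (R2) is immediate. Third moments of centered Gaussian vectors vanish, so the expectation in (R3) is $O(r^{4H})$.
\end{exam}

\begin{exam}
Let $\xi$ have the density $f(x)\propto\exp(-\norm x^m)$ on $\R^k$, where $m\ge2$. Then $Z_t=f(t-\xi)/f(\xi)$ generates the moving maximum field with shape $f$. The case $m=2$ is a Smith model. Under $P_t$, the process $(Y_s-Y_t)_s$ is distributed as
\[
\norm\xi^m-\norm{\xi+s-t}^m=-m\norm\xi^{m-2}\langle\xi,s-t\rangle+O\big((1+\norm\xi)^{m-2}\norm{s-t}^2\big)
\]
is under $P$. The leading term is odd in $\xi$, isotropic and unbounded, and $\exp(C\norm\xi^{m-1})$ is integrable for every $C$. So this field has regularity $1$.
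\end{exam}

For the rest of this section, $\bm\eta$ has regularity $H$ and $K(x)=\exp(-x^\beta)$ with $\beta>H$. This allows the exponential kernel if $H<1$, and the Gaussian kernel in all cases.

\subsection*{An expansion of the mean squared error}

Fix $\kappa\in(H,\beta)$ and put
\[
\Omega_{t,r}:=\sup_{s\in S}\frac{\abs{Y_s-Y_t}}{r^H\max(1,\norm{s-t}/r)^\kappa}.
\]
Applying (R1) with the radii $2^jr$ gives
\begin{equation}\label{eq:omega}
\sup_{t\in S,\,r>0}\norm{\Omega_{t,r}}_{p,t}\le C_p\sum_{j\ge0}2^{jH-(j-1)\kappa}<\infty,\qquad p\ge1.
\end{equation}
Define further
\[
r_h:=h^{\beta/(\beta-H)},\qquad R:=\eps+r_h,\qquad M_t:=\max_i\big(Y_{s_i}-Y_t+\log w_i(t)\big).
\]
At the distance $r=r_h$, the kernel penalty $(r/h)^\beta$ equals the size $r^H$ of an increment.

\begin{prop}\label{prop:expansion}
Uniformly in $t\in S$ and in all grids and $h\ge0$ with $R\le1$, we have $\norm{M_t}_{p,t}=O(R^H)$ for every $p\ge1$, and
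\[
\MSE(\hat\eta_{t,h})=2\Var_t(M_t)+O(R^{3H}).
\]
For $h=0$, the variance may be replaced by $E_t(M_t^2)$.
\end{prop}

\begin{proof}
Let $y:=\max(1,\norm{s_i-t}/R)$. From $\rho_1(t)\le R$ and $h^\beta\le R^{\beta-H}$ we obtain $-\log w_i(t)\ge R^H(y^\beta-1)$. Hence
\[
-\Omega_{t,R}\le R^{-H}M_t\le\sup_{y\ge1}\big(\Omega_{t,R}\,y^\kappa-y^\beta+1\big)\le C(1+\Omega_{t,R})^{\beta/(\beta-\kappa)},
\]
where the lower bound comes from the nearest site. The moment bound now follows from \eqref{eq:omega}.

Since $Z_te^{M_t}=\max_iw_i(t)Z_{s_i}$, we have $E_t(e^{M_t})\ge1$ and $Q:=\hat Z_t/Z_t=e^{M_t}/E_t(e^{M_t})$. The inequality $|e^{M_t}-1-M_t|\le M_t^2\sup_sZ_s/Z_t$ and (R1) give
\begin{equation}\label{eq:taylor}
\norm{e^{M_t}-1-M_t}_{3,t}\le CR^{2H}.
\end{equation}
It follows that $\norm{Q-1-(M_t-E_tM_t)}_{3,t}\le CR^{2H}$. For the generator $(Z_t,\hat Z_t)$, the quantity $\Delta$ of Lemma \ref{lem:delta} equals $E_t((Q-1)^2/\max(1,Q))$. This differs from $E_t((Q-1)^2)$ by at most $E_t(\abs{Q-1}^3)$. Thus $\Delta=\Var_t(M_t)+O(R^{3H})$, and Lemma \ref{lem:delta} yields the expansion. If $h=0$, then $E_t(e^{M_t})=1$, so that $E_tM_t=O(R^{2H})$ by \eqref{eq:taylor}.
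\end{proof}

\subsection*{Comparison with the nearest neighbor rule}

Let $\mathcal G_n$, $n\in\N$, be grids with meshes $\eps_n\to0$. We assume that they are \emph{quasi-uniform}: for some fixed $q\in(0,1]$, distinct sites of $\mathcal G_n$ are at least $q\eps_n$ apart. Then $\mathcal G_n$ has $d\asymp\eps_n^{-k}$ sites. For the reconstruction from $\mathcal G_n$ put
\[
I_n(h):=\int_S\MSE(\hat\eta_{t,h})\,dt,\qquad h_n^*:=\eps_n^{1-H/\beta}.
\]
We take $n$ large and often omit it from the notation. A small bandwidth matters only where two sites are almost equally close, so we first measure this set.

\begin{lemma}\label{lem:ties}
For all sufficiently small $\delta>0$, uniformly in large $n$,
\[
\vol\set{t\in S:\rho_2(t)-\rho_1(t)\le\delta\eps}\asymp\delta,\qquad\vol\set{t\in S:\rho_3(t)-\rho_1(t)\le\delta\eps}\le C\delta^2.
\]
Each point of the first set lies within $2\delta\eps/q$ of the bisecting hyperplane of its two nearest sites.
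\end{lemma}

\begin{proof}
Every segment of length $3\eps$ in $S$ contains a point with $\rho_1=\rho_2$. Otherwise the nearest site would be constant along it, and the segment would lie in a ball of radius $\eps$. As $\rho_2-\rho_1$ is $2$-Lipschitz, the segment meets the first set in length at least $\delta\eps/2$. Fubini's theorem gives the lower bound.

For the upper bounds let $a,b,b'$ be the three nearest sites of $t$, in this order. Put $z:=(t-a)/\eps$, $e:=(b-a)/\eps$ and $f:=(b'-a)/\eps$, so that $\norm z\le1$. On the first set we have $q\le\norm e\le3$ and
\begin{equation}\label{eq:slab}
0\le\norm e^2-2\langle z,e\rangle\le3\delta.
\end{equation}
This proves the last assertion, and it confines $t$ to a set of volume $C\delta\eps^k$ for given $a,b$. Only $O(\eps^{-k})$ pairs can occur, which gives the first upper bound.

On the second set the same relations hold for $f$ as well. Write $f=\mu e+f^\perp$ with $f^\perp\perp e$, where $\abs\mu\le3/q$. Subtracting $\mu$ times the relation for $e$ from that for $f$ gives
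\[
\abs{\mu(\mu-1)}\norm e^2\le C(\delta+\Vert f^\perp\Vert).
\]
If $\Vert f^\perp\Vert\le q/2$, the left-hand side is at least $q^2/4$, because $\norm f\ge q$ and $\norm{f-e}\ge q$. Hence $\Vert f^\perp\Vert\ge c$ for small $\delta$; for $k=1$ this means that the second set is empty. Given $a,b,b'$, both $\langle z,e\rangle$ and $\langle z,f^\perp\rangle$ lie in intervals of length $C\delta$. So $t$ lies in a set of volume $C\delta^2\eps^k$, and only $O(\eps^{-k})$ triples can occur.
\end{proof}

In the next two lemmas the bandwidth is $h=\theta h_n^*$ with $0<\theta\le1$, so that $\eps\le R\le2\eps$. We abbreviate
\[
\lambda:=\theta^{-\beta},\qquad\delta:=\lambda^{-2/3},\qquad y_s:=\frac{\norm{s-t}}\eps,\qquad T_s:=\frac{Y_s-Y_t}{\eps^H}.
\]
For a set $J$ of sites put
\[
N_t^J:=\max_{s\in J}\big(T_s-\lambda(y_s^\beta-y_{s_*}^\beta)\big).
\]
Taking all sites gives $N_t:=\eps^{-H}M_t$. By Proposition \ref{prop:expansion}, each $P_t$-moment of $N_t$ and of $T_{s_*}$ is bounded uniformly in $t$, $\theta$ and $n$.

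\begin{lemma}\label{lem:prune}
If $J$ contains all sites within distance $\rho_1(t)+\delta\eps$ of $t$, then $\norm{N_t-N_t^J}_{2,t}\le C\lambda^{-2}$.
\end{lemma}

\begin{proof}
A site $s\notin J$ satisfies $y_s\ge q/2$ and $y_s\ge y_{s_*}+\delta\ge(1+\delta)y_{s_*}$. Therefore
\[
\lambda(y_s^\beta-y_{s_*}^\beta)\ge c\lambda\delta\max(1,y_s)^\kappa,\qquad\text{while}\qquad T_s-T_{s_*}\le2\Omega_{t,\eps}\max(1,y_s)^\kappa.
\]
So $N_t\ne N_t^J$ implies $\Omega_{t,\eps}\ge c\lambda^{1/3}$. By \eqref{eq:omega} this has $P_t$-probability $O(\lambda^{-8})$. Since $T_{s_*}\le N_t^J\le N_t$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now show that a little smoothing always reduces the error.

\begin{lemma}\label{lem:gain}
Put $G(t):=E_t(N_t^2-T_{s_*}^2)$. There is $c>0$ such that, for all sufficiently large $\lambda$,
\[
\limsup_{n\to\infty}\int_SG(t)\,dt\le-c/\lambda.
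\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to pairs of sites.} Put $\zeta:=2\delta\eps/q$. For an unordered pair $\set{a,b}$ of sites let $\nu:=(b-a)/\norm{b-a}$. Let $F_{ab}$ be the set of all $u\in S$ with
\[
\norm{u-a}=\norm{u-b}=\rho_1(u),\qquad\rho_3(u)-\rho_1(u)>3\zeta,\qquad\dist(u,\partial S)\ge\zeta,
\]
and put $\Pi_{ab}:=\set{u+y\nu:u\in F_{ab},\ \abs y\le\zeta}\subset S$. If $t\in\Pi_{ab}$, every other site is farther from $t$ than $\max(\norm{t-a},\norm{t-b})+\zeta$. Hence the sets $\Pi_{ab}$ are disjoint, and Lemma \ref{lem:prune} applies on $\Pi_{ab}$ with $J=\set{a,b}$. Let $\Pi$ be their union.

Suppose that $\rho_2(t)-\rho_1(t)\le\delta\eps$, $\rho_3(t)-\rho_1(t)>5\zeta$ and $\dist(t,\partial S)\ge2\zeta$. By Lemma \ref{lem:ties}, the projection of $t$ onto the bisector of its two nearest sites $a,b$ is within $\zeta$ of $t$. This projection therefore belongs to $F_{ab}$, and $t\in\Pi$. By the same lemma, $\Pi$ covers $\set{\rho_2-\rho_1\le\delta\eps}$ up to a set of volume $C(\delta^2+\delta\eps)$. Outside $\set{\rho_2-\rho_1\le\delta\eps}$, Lemma \ref{lem:prune} applies with $J=\set{s_*}$. As $\abs G\le C$ everywhere, we obtain for large $\lambda$ and $n$
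\begin{equation}\label{eq:outside}
\vol(\Pi)\ge c\delta,\qquad\int_{S\setminus\Pi}\abs{G(t)}dt\le C(\lambda^{-4/3}+\eps).
\end{equation}

\emph{Step 2: reflection in the bisector.} Fix $u\in F_{ab}$. For $0\le y\le\zeta$ put
\begin{gather*}
U:=\eps^{-H}(Y_b-Y_a),\qquad V_t:=\eps^{-H}(Y_a+Y_b-2Y_t),\\
x=x(y):=\lambda\eps^{-\beta}\big(\norm{u+y\nu-a}^\beta-\norm{u+y\nu-b}^\beta\big).
\end{gather*}
Let $y>0$. At $t=u-y\nu$ the nearest site is $a$. We have $T_a=(V_t-U)/2$ and $N_t^{\set{a,b}}=T_a+(U-x)^+$, so that
\[
\big(N_t^{\set{a,b}}\big)^2-T_{s_*}^2=(V_t-x)(U-x)^+.
\]
At $t=u+y\nu$ the same identity holds with $-U$ in place of $U$.

By (R1), all $P_u$-moments of $U$ and $V_t$ are bounded. In particular, $\norm{(\pm U-x)^+}_{4,u}\le C(1+x)^{-3}$. Also by (R1), both $V_t-V_u$ and $dP_t/dP_u-1=Z_t/Z_u-1$ are $O(\delta^H)$ in every $L^p(P_u)$. Replacing $E_t$ and $V_t$ by $E_u$ and $V_u$ thus causes an error $O(\delta^H(1+x)^{-2})$. Adding the two points, we find
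\[
G(u-y\nu)+G(u+y\nu)=\varphi(x)+O\big(\delta^H(1+x)^{-2}\big)+O(\lambda^{-2}),
\]
where $\varphi(x):=E_u\big((V_u-x)(\abs U-x)^+\big)=O((1+x)^{-2})$.

\emph{Step 3: integration across the bisector.} Both $\rho_1(u)$ and $\norm{b-a}$ lie in $[q\eps/2,2\eps]$. Hence
\[
x'(0)=\lambda\eps^{-\beta}\beta\rho_1(u)^{\beta-2}\norm{b-a}\asymp\lambda/\eps.
\]
For small $\delta$ we also have $\abs{x''}\le C\lambda/\eps^2$ on $[0,\zeta]$. Thus $x'(y)=(1+O(\delta))x'(0)$ there, and $x(\zeta)\asymp\lambda^{1/3}$. Changing variables gives
\[
\int_{-\zeta}^\zeta G(u+y\nu)\,dy=\frac1{x'(0)}\left(\int_0^\infty\varphi(x)\,dx+O(\delta^H+\lambda^{-1/3})\right).
\]
By Fubini's theorem,
\[
\int_0^\infty\varphi(x)\,dx=\frac12E_u(V_uU^2)-\frac16E_u\big(\abs U^3\big).
\]
The first term tends to zero uniformly as $n\to\infty$, by (R3). For the second term, (R2), the Cauchy--Schwarz inequality and (R1) give
\[
c\le P_a(U>1)=E_u\big((Z_a/Z_u)1_{\set{U>1}}\big)\le CP_u(U>1)^{1/2},
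\]
so that $E_u(\abs U^3)\ge c$. For large $\lambda$ and $n$, the integral of $G$ over each segment $\set{u+y\nu:\abs y\le\zeta}$ is therefore at most $-c\eps/\lambda$. Integrating over $u$ and summing over the pairs yields
\[
\int_\Pi G(t)\,dt\le-\frac{c\eps}\lambda\cdot\frac{\vol(\Pi)}{2\zeta}.
\]
The assertion now follows from \eqref{eq:outside}.
\end{proof}

\subsection*{The order of the optimal bandwidth}

A sequence of bandwidths $h_n>0$ is called \emph{asymptotically optimal} if $I_n(h_n)/\inf_{h>0}I_n(h)\to1$. The following theorem is our main result.

\begin{theorem}\label{the:main}
Let $\bm\eta$ have regularity $H\in(0,1]$, let $K(x)=\exp(-x^\beta)$ with $\beta>H$, and let $\mathcal G_n$ be quasi-uniform grids with meshes $\eps_n\to0$. Put $h_n^*=\eps_n^{1-H/\beta}$.
\begin{enumerate}[(i)]
\item Uniformly in $h\ge0$ and in large $n$,
\[
I_n(h)\asymp\min\big(1,\ \eps_n^{2H}+h^{2H\beta/(\beta-H)}\big).
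\]
The upper bound holds for the MSE at every point, and for arbitrary grids.
\item If $h_n/h_n^*\to0$, then $I_n(h_n)/I_n(0)\to1$.
\item There are $c,\theta_0>0$ such that
\[
\limsup_{n\to\infty}\frac{I_n(\theta h_n^*)}{I_n(0)}\le1-c\theta^\beta,\qquad0<\theta\le\theta_0.
\]
\item Every asymptotically optimal sequence satisfies $h_n\asymp\eps_n^{1-H/\beta}$, and hence $\eps_n/h_n\to0$. If instead $\eps_n/h_n\to\infty$, then
\[
\liminf_{n\to\infty}\frac{I_n(h_n)}{\inf_{h>0}I_n(h)}>1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound follows from Proposition \ref{prop:expansion} and $\MSE\le4$.

For the lower bound, first let $R$ be small. We claim that for all $t$ in a set of volume at least $1/2$ there is a site $s_i$ with
\[
cR\le\norm{s_i-t}\le3R\qquad\text{and}\qquad-\log w_i(t)\le CR^H.
\]
If $r_h\ge\eps$, take the nearest site of a point of $S$ at distance $2R$ from $t$. Then $-\log w_i(t)\le(3R)^\beta/r_h^{\beta-H}$ and $R\le2r_h$. If $r_h<\eps$, take $s_i=s_*$ and note that $\vol\set{\rho_1<c\eps}\le1/2$ for small $c$, because $d\le C\eps^{-k}$. This proves the claim.

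By Proposition \ref{prop:expansion} there is a constant $L$ with $P_t(M_t\le LR^H)\ge1/2$. By the claim and (R2), $P_t(M_t\ge(L+1)R^H)\ge c$ for these $t$ and small $R$. Hence $\Var_t(M_t)\ge cR^{2H}$. Proposition \ref{prop:expansion} now gives some $R_0>0$ such that $I_n(h)\ge cR^{2H}$ whenever $R\le R_0$.

It remains to show that $\liminf_n\inf_{h\ge h_0}I_n(h)>0$ for each $h_0>0$. Suppose not. Then along a subsequence, with bandwidths $h\ge h_0$, the MSE tends to zero at almost every $t$. At such points $\hat Z_t\to Z_t$ in $L^1$, by Lemma \ref{lem:delta}. Up to a nonrandom function of $t$,
\[
\log\hat Z_t=\max_i\big(Y_{s_i}-\norm{t-s_i}^\beta/h^\beta\big).
\]
Since $H\le\min(1,\beta)$, the difference $\log\hat Z_s-\log\hat Z_t$ lies in a nonrandom interval of length $L\norm{s-t}^H$, where $L$ now depends only on $h_0$, $\beta$, $H$ and $k$. Passing to the limit, the same is true of $Y_s-Y_t$ for almost all $s,t$. But by (R1) and (R2), for $s$ close to $t$ the ratio $(Y_s-Y_t)/\norm{s-t}^H$ is at most $2C_1$ with positive probability, and exceeds $2C_1+L$ with positive probability. This is a contradiction.

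(ii) Let $h=\theta h_n^*$ with small $\theta$. By Lemmas \ref{lem:ties} and \ref{lem:prune}, $\norm{N_t-T_{s_*}}_{2,t}\le C\lambda^{-2}$ outside a set of volume $C\delta$. Proposition \ref{prop:expansion} therefore gives
\[
\abs{I_n(h)-I_n(0)}\le C\eps_n^{2H}\big(\theta^{2\beta/3}+\eps_n^H\big),
\]
and $I_n(0)\asymp\eps_n^{2H}$ by (i).

(iii) Since $\Var_t(N_t)\le E_t(N_t^2)$, Proposition \ref{prop:expansion} gives
\[
I_n(\theta h_n^*)-I_n(0)\le2\eps_n^{2H}\int_SG(t)\,dt+C\eps_n^{3H}.
\]
Now use Lemma \ref{lem:gain} and $I_n(0)\asymp\eps_n^{2H}$.

(iv) Along a subsequence with $h_n/h_n^*\to\infty$, part (i) gives $I_n(h_n)/I_n(h_n^*)\to\infty$. Along a subsequence with $h_n/h_n^*\to0$, parts (ii) and (iii) give $\liminf I_n(h_n)/I_n(\theta_0h_n^*)>1$. An asymptotically optimal sequence has no subsequence of either kind. Finally, $\eps_n/h_n\to\infty$ implies $h_n/h_n^*\to0$.
\end{proof}

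\subsection*{The constant for regular grids}

Let $\mathcal G_n=\set{0,1/n,\dots,1}^k$. Assume in addition that there is a \emph{tangent field} $(B(x))_{x\in\R^k}$. By this we mean that, whenever $t_n\to t\in(0,1)^k$, the finite dimensional distributions of
\[
B_n(x):=n^H(Y_{t_n+x/n}-Y_{t_n})
\]
under $P_{t_n}$ converge to those of $B$. This holds in Example \ref{exam:br} if $\gamma(s,t)\sim\sigma^2\norm{s-t}^{2H}$ as $\norm{s-t}\to0$, and $B$ is then $\sigma$ times a fractional Brownian field. Put
\[
\Psi(\theta):=2\int_{[0,1]^k}\Var\Big(\max_{j\in\Z^k}\big(B(j-u)-\theta^{-\beta}\norm{j-u}^\beta\big)\Big)du,\qquad\theta>0.
\]

\begin{cor}\label{cor:lattice}
If $\theta_n\to\theta\in(0,\infty)$, then $n^{2H}I_n(\theta_nn^{H/\beta-1})\to\Psi(\theta)$. The function $\Psi$ attains its minimum on $(0,\infty)$, and
\[
n^{2H}\inf_{h>0}I_n(h)\to\min\Psi>0.
\]
Thus $h_n=\theta n^{H/\beta-1}$ is asymptotically optimal if and only if $\theta$ minimizes $\Psi$.
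\end{cor}

\begin{proof}
For $z,u\in(0,1)^k$ put $t_n:=(\lfloor nz\rfloor+u)/n$. Up to a bounded nonrandom term, $n^HM_{t_n}$ is the maximum of $B_n(j-u)-\theta_n^{-\beta}\norm{j-u}^\beta$ over all $j$ with $\lfloor nz\rfloor+j\in\set{0,\dots,n}^k$. We have $\abs{B_n(x)}\le\Omega_{t_n,1/n}\max(1,\norm x)^\kappa$. By \eqref{eq:omega} and Fatou's lemma, $B$ satisfies a bound of the same kind on $\Z^k-u$. As $\kappa<\beta$, restricting the maxima for $B_n$ and $B$ to $\norm j\le L$ changes them with a probability that tends to zero as $L\to\infty$, uniformly in $n$. So the maxima converge in distribution. Their fourth moments are bounded, so their variances converge too.

If $(z,u)$ is uniformly distributed, then $t_n$ is uniformly distributed on $S$. The first assertion thus follows from Proposition \ref{prop:expansion} and dominated convergence.

Now take an asymptotically optimal sequence $\theta_nn^{H/\beta-1}$, which exists because $\inf_hI_n(h)\asymp n^{-2H}$ is positive. By Theorem \ref{the:main} (iv), $\theta_n$ stays in a compact subset of $(0,\infty)$. By the first assertion each of its limit points minimizes $\Psi$, and the remaining claims follow.
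\end{proof}

\begin{exam}
Consider the Smith model $X_t=\sigma\langle\xi,t\rangle$ in Example \ref{exam:br}, with $\sigma>0$ and a standard normal rv $\xi$, and take $\beta=2$. The maximum in $\Psi$ is a sum of $k$ independent terms. With $\tau:=\sigma\theta^2/2$, the first of them is
\[
\sigma\Big(\frac{\tau\xi_1^2}2-\frac{\dist(u_1+\tau\xi_1,\Z)^2}{2\tau}\Big).
\]
The covariance of the two summands integrates to zero over $u_1$. The Fourier series $\dist(x,\Z)^2=\frac1{12}+\sum_{m\ge1}(-1)^m(\pi m)^{-2}\cos(2\pi mx)$ then gives
\[
\frac{\Psi(\theta)}{2k\sigma^2}=\frac{\tau^2}2+\frac{F(4\pi^2\tau^2)}{8\pi^4\tau^2},\qquad F(a):=\sum_{m\ge1}\frac{1-e^{-am^2}}{m^4}.
\]
Poisson summation shows that $-F''(a)\ge(\sqrt{\pi/a}-1)/2$. Integrating twice, with $F(0)=0$ and $F'(0)=\pi^2/6$, we obtain
\[
\frac{\Psi(\theta)}{2k\sigma^2}\le\frac1{12}-\frac{2\tau}{3\sqrt\pi}+\tau^2.
\]
By Proposition \ref{prop:expansion}, $n^2I_n(0)\to2k\sigma^2/12$. The choice $\tau=1/(3\sqrt\pi)$ leads to
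\[
h_n=\Big(\frac2{3\sqrt\pi\,\sigma n}\Big)^{1/2},\qquad\lim_{n\to\infty}\frac{I_n(h_n)}{I_n(0)}\le1-\frac4{3\pi}<0.58.
\]
In every dimension, this bandwidth lowers the asymptotic IMSE by more than $42\%$ compared with any sequence satisfying $\eps_n/h_n\to\infty$.
\end{exam}

\section{A lower bound for arbitrary reconstructions}

Finally we compare the kernel model with all other functions of the observations, including the conditional expectation. Let $\bm\eta$ be a Brown--Resnick field as in Example \ref{exam:br}, with any variogram. For arbitrary sites $s_1,\dots,s_d$, let
\[
v(t):=\min\Big\{\Var\Big(X_t-\sum_ia_iX_{s_i}\Big):\ \sum_ia_i=1\Big\}
\]
be the ordinary kriging variance of the underlying Gaussian field.

\begin{lemma}\label{lem:kriging}
There is a function $\ell$, not depending on the field or the sites, such that
\[
E\big((\eta_t-f(\eta_{s_1},\dots,\eta_{s_d}))^2\big)\ge\ell(v(t))
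\]
for every measurable $f$. It satisfies $\liminf_{v\downarrow0}\ell(v)/v\ge2$, and $\inf_{0<v\le v_0}\ell(v)/v>0$ for every $v_0>0$.
\end{lemma}

\begin{proof}
The process $\bm Z/Z_{s_1}$ under $P_{s_1}$ generates the same $D$-norms as $\bm Z$ under $P$. By Example \ref{exam:br} we may therefore assume that $X_{s_1}=0$. Let $v:=v(t)>0$; for $v=0$ we put $\ell(0):=0$. Then $X_t=L+\sqrt v\,\xi$, where $L$ is a linear combination of the $X_{s_i}$ and $\xi$ is standard normal and independent of them. Thus $Z_t=Z'\exp(\sqrt v\,\xi-v/2)$ with $Z':=\exp(L-\Var(L)/2)$.

Realize $\bm\eta$ by \eqref{eq:dehaan}, and let $\mathcal F$ be generated by all $\Gamma_j$ and $X_{s_i}^{(j)}$. The observations are $\mathcal F$-measurable. So are the points $\Gamma_j/Z'^{(j)}$, which form a unit rate Poisson process because $E(Z')=1$. Arrange them as $\Gamma_1'<\Gamma_2'<\cdots$. Then
\[
-\eta_t=W_v:=\min_j\Gamma_j'\exp(v/2-\sqrt v\,\xi_j),
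\]
where the $\xi_j$ are independent standard normal variables, independent of $\mathcal F$. Define $\tilde W_v$ in the same way from the same $\Gamma_j'$ and an independent copy $(\tilde\xi_j)$ of $(\xi_j)$. The MSE of $f$ is at least
\[
E\big(\Var(\eta_t\mid\mathcal F)\big)=\tfrac12E\big((W_v-\tilde W_v)^2\big)=:\ell(v).
\]

Now regard $v$ as a free parameter. Given $\mathcal F$, the variable $W_v$ is positive and takes arbitrarily small values, so $\ell(v)>0$. Almost surely $\Gamma_j'\sim j$ and $\xi_j=O(\sqrt{\log j})$. Hence, for bounded $v$, only finitely many indices compete in the minimum, and for small $v$ the index $1$ wins. So $W_v$ is continuous in $v$, and
\[
(W_v-\tilde W_v)/\sqrt v\to\Gamma_1'(\tilde\xi_1-\xi_1)\qquad\text{as }v\downarrow0.
\]
By Fatou's lemma, $\ell$ is lower semicontinuous and $\liminf_{v\downarrow0}\ell(v)/v\ge2$. Together with the positivity of $\ell$, this gives the last assertion.
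\end{proof}

\begin{theorem}\label{the:lower}
Let $0<H<1$ and $\gamma(s,t)=\int|e^{i\langle s-t,\omega\rangle}-1|^2\Lambda(d\omega)$, where the symmetric measure $\Lambda$ satisfies $\Lambda(d\omega)\ge c(1+\norm\omega)^{-k-2H}d\omega$. Then for all $d\in\N$, all sites $s_1,\dots,s_d\in S$ and all measurable $f$,
\[
\int_SE\big((\eta_t-f(t,\eta_{s_1},\dots,\eta_{s_d}))^2\big)\,dt\ge c\,d^{-2H/k},
\]
with $c$ depending only on the field.
\end{theorem}

\begin{proof}
We bound $v(t)$ by the usual Fourier argument for local nondeterminism, a property that goes back to \citet{pitt78} for fractional Brownian fields. Let $r:=\rho_1(t)>0$. Take a smooth function $\phi(x)=\int e^{i\langle x,\omega\rangle}\chi(\omega)\,d\omega$ with $\phi(0)=1$ and support in the open unit ball, so that $\chi$ decreases rapidly. Let $\mu$ be the signed measure with mass $1$ at $t$ and masses $-a_i$ at $s_i$, where the $a_i$ attain $v(t)$. Its Fourier transform satisfies $v(t)=\int\abs{\hat\mu}^2d\Lambda$, and
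\[
1=\int\phi\Big(\frac{s-t}r\Big)\mu(ds)\le r^k\int\abs{\chi(r\omega)}\abs{\hat\mu(\omega)}d\omega.
\]
The Cauchy--Schwarz inequality and $r\le\sqrt k$ give
\[
1\le Cv(t)\,r^{2k}\int\abs{\chi(r\omega)}^2(1+\norm\omega)^{k+2H}d\omega\le Cv(t)\,r^{-2H}.
\]
Since $v(t)\le\max_{S\times S}\gamma<\infty$, Lemma \ref{lem:kriging} shows that the MSE at $t$ is at least $c\rho_1(t)^{2H}$. Finally, $\rho_1\ge cd^{-1/k}$ on a set of volume at least $1/2$.
\end{proof}

\begin{rem}
The fractional variogram $\sigma^2\norm{s-t}^{2H}$ and the Mat\'ern variograms of smoothness $H<1$ satisfy the assumptions of both Theorem \ref{the:main} and Theorem \ref{the:lower}. For these fields, $d^{-2H/k}$ is the best possible rate over all sets of $d$ sites and all reconstructions. On quasi-uniform grids, the kernel model attains it exactly when $h_n=O(\eps_n^{1-H/\beta})$. Requiring a max-stable reconstruction thus costs nothing in the rate.

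We do not claim that the kernel model attains the constant of the conditional expectation. Kernels with $\beta\le H$, and generators with zeros such as that of the Schlather model, are covered by Theorem \ref{the:general} but not by Theorem \ref{the:main}.
\end{rem}

\end{document}
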